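# Clustering multilayer graphs with nodes missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a multilayer graph are often recorded on different sets of nodes. Existing guarantees for clustering such data assume that the recorded nodes are selected independently of the edges, in which case weak layers can be pooled until the error vanishes. We remove this independence assumption and determine the resulting minimax risk, including its leading constant, in the balanced multilayer stochastic block model with $K$ communities and asymptotically equal edge probabilities. Suppose that nodes are recorded with probability $\rho$ and that one observed layer has signal-to-noise ratio $\lambda\to\infty$. The optimal fraction of misjudged pairs of nodes is then equivalent to
$$\min\Big\{\frac{2(K-1)}{K^2},\ \frac{\Phi^{-1}(1-\rho/2)^2}{\lambda}\Big\}$$
over a wide range of numbers of layers, on which it does not depend. When $\rho\to0$, clustering better than chance has a sharp threshold at $\lambda=\frac{K^2}{K-1}\log(1/\rho)$, which is reached in polynomial time. Below it, the choice of the missing nodes can erase the communities, although no edge is altered and the missing pattern has exactly the Bernoulli law.

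## 1 Introduction

A multilayer graph records several kinds of interaction within one population. The reason for clustering the layers jointly is that their evidence adds up: communities that are invisible in each layer may be clear in the collection.

In practice each layer contains only some of the nodes. Braun, Tyagi and Biernacki (2021) formalized this situation, proposed several clustering methods for it and proved consistency results. Their nodes are recorded by coin flips that are independent of the graph. They left open both the fundamental limits of the problem and the treatment of other missing patterns.

Independence is often doubtful. Whether a person appears on a platform depends on whom they would meet there, so absence depends on the very edges that it conceals. In the terminology that goes back to Rubin (1976), the nodes are *missing not at random*. This paper asks what can be recovered when nothing is known about this dependence. We find that the evidence of the layers no longer adds up: once the layers cover the nodes, the optimal error is set by the strength of a single layer.

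### 1.1 Related work

**Multilayer graphs.** Minimax rates for complete data are exponentially small in the total signal (Zhang and Zhou, 2016; Paul and Chen, 2016; Chen et al., 2022). Thresholds for many weak layers are studied by Lei et al. (2024). The closest work to ours is Braun et al. (2021). Zheng et al. (2024) and Zheng et al. (2026) integrate overlapping blocks of data, observed on index sets that do not depend on the noise.

**Missing not at random.** Tabouy et al. (2020) fit block models under specified nonignorable sampling designs. For independent observations, unspecified mechanisms are the subject of partial identification (Manski, 2003) and of the minimax theory of Ma et al. (2024). We know of no corresponding minimax result for graph clustering.

**Robust community detection.** Liu and Moitra (2022) and Hopkins et al. (2026) let an adversary rewrite a small part of one graph. Here most nodes may be removed from every layer, but all the observed edges are genuine. Their lower bounds therefore do not apply, and their upper bounds do not give our rates.

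**Tools.** Our upper bounds use the control of selection bias by entropy (Russo and Zou, 2016), tests in the style of Yatracos (1985), and weak regularity (Frieze and Kannan, 1999). Lemma 4 is a Gaussian relative of the fact that a segment has the least mean width for its circumradius (Linhart, 1977). Theorem 4 adapts the two-point argument of robust statistics (see Chen et al., 2018). Theorem 5 combines quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009) with a truncation over subsets as in Arias-Castro and Verzelen (2014). For $K=2$ its constant is familiar from large submatrix and sparse spike problems (Bhamidi et al., 2017; Banks et al., 2018). We need to control the law of the selected subgraph, beyond its density.

### 1.2 Contributions

- Section 2 introduces the model and states the minimax risk (Theorem 1).
- Section 3.1 gives an estimator that is optimal when $\rho\to0$, and a polynomial-time version that loses an arbitrarily small additive constant.
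- Section 3.2 refines it to attain the exact constant for every fixed $\rho$.
- Section 4 constructs two missingness mechanisms that give matching lower bounds. The second also shows that, for every fixed $\rho<1$, no collection of $o(n)$ sufficiently weak layers can be clustered better than chance.

### 1.3 Notations

We write $\mathcal B(p)$ for the Bernoulli law, $\Phi$ for the standard normal distribution function and $h$ for the binary entropy in nats. For $n\times n$ matrices, $\langle B,B'\rangle=n^{-2}\sum_{i,j}B_{ij}B'_{ij}$ and $|B|^2=\langle B,B\rangle$. The operator norm is $\|B\|$ and the entrywise square is $B^{\odot2}$. Limits are taken as $n\to\infty$, and $a\gg b$ means $b=o(a)$. Constants $c,C$ may depend on parameters declared fixed and may change between occurrences.

## 2 Problem setup

### 2.1 Multilayer Stochastic Block Model (MLSBM)

Fix $K\ge2$. Let $\mathcal Z$ be the set of labelings $x:[n]\to[K]$ whose communities all have size $n/K$, and let $M_x(i,j)=\mathbf 1\{x_i=x_j\}$. The true labeling is $z\in\mathcal Z$, with communities $\mathcal C_1,\dots,\mathcal C_K$. The edges $A^{(l)}_{ij}$, for $i<j$ and $l\le L$, are independent. They have law $\mathcal B(p)$ if $z_i=z_j$ and $\mathcal B(q)$ otherwise.

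The misclustering rate $r(x,y)$ is the fraction of nodes on which $x$ and $y$ differ, minimized over relabelings. Our main loss is the fraction of misjudged pairs,
$$d(x,y)=|M_x-M_y|^2=\frac2K-2\langle M_x,M_y\rangle .$$
It satisfies the triangle inequality. A random guess has expected loss tending to
$$d_0=2(K-1)/K^2,$$
and $1-d/d_0$ is asymptotically the adjusted Rand index.

### 2.2 Nodes missing not at random

Let $w_i^{(l)}$ indicate that node $i$ is recorded in layer $l$, and let $J_l=\{i:w_i^{(l)}=1\}$. We observe the sets $J_l$ and the subgraphs of $A^{(l)}$ that they induce.

A *mechanism* for $z$ is any joint law of $(A,w)$ under which $A$ follows the MLSBM and the $w_i^{(l)}$ are i.i.d. $\mathcal B(\rho)$. Braun et al. (2021) consider the product law. The masks alone cannot distinguish it from any other mechanism. The minimax risk is
$$\mathcal R^*=\inf_{\hat z}\ \sup_{z,\ \text{mechanism}}\ \mathbb E\,d(\hat z,z),$$
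where $\hat z\in\mathcal Z$ may be randomized and may use $p,q,\rho$. Set
$$m=\rho n,\qquad I=\frac{(p-q)^2}{4q(1-q)},\qquad \lambda=mI,\qquad t_\rho=\Phi^{-1}(1-\rho/2).$$
Thus $\lambda$ is the signal-to-noise ratio of one observed layer. Throughout we assume
$$0<q<p\le\tfrac12,\quad p/q\to1,\quad \limsup\rho<1,\quad m\gg\log n,\quad \rho L\gg\log n,\quad L\le n^{O(1)}.$$
Both dense graphs and graphs with $p\to0$ are allowed.

### 2.3 The minimax risk

**Theorem 1.** *Suppose that $\lambda\to\infty$, $I\log n\to0$ and $L=o(n)$. Then*
$$\mathcal R^*=(1+o(1))\min\{d_0,\ t_\rho^2/\lambda\}.$$
*If $t_\rho^2/\lambda\to0$, the condition $L=o(n)$ is not needed, and the minimax misclustering rate is $(1+o(1))Kt_\rho^2/(4\lambda)$.*

Proofs are collected in the supplementary material.

**Remark 1.** As $\rho\to0$, we have $t_\rho^2\sim2\log(1/\rho)$. The best guaranteed adjusted Rand index is then
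$$\Big(1-\frac{K^2\log(1/\rho)}{(K-1)\lambda}\Big)_++o(1),$$
which gives the threshold announced in the abstract.

**Remark 2.** The contrast with independent masks can be extreme. Take $K=2$ and $\rho=n^{-a}$ with $1/3<a<1$. Let $\lambda=b\log n$ with $2(1-a)<b<4a$. Under independence, a single layer can be clustered exactly (Zhang and Zhou, 2016). Without independence, $o(n)$ such layers together do not allow one to beat a random guess.

## 3 Clustering methods

### 3.1 A method based on level sets of the likelihood

A mechanism can make a wrong labeling more likely than the true one. We therefore keep a whole set of likely labelings and return a randomized center of this set.

Let $\zeta(1)=\log\frac pq$ and $\zeta(0)=\log\frac{1-p}{1-q}$. Define $Y_{ii}=0$ and
$$Y_{ij}=\frac1{\rho^2LI}\sum_l w_i^{(l)}w_j^{(l)}\zeta(A^{(l)}_{ij}),\qquad H(x)=\langle Y,M_x\rangle .$$
Up to an affine transformation, $H$ is the log-likelihood that would be correct under independence. We extend $H$ and $d$ to distributions on $\mathcal Z$ by taking expectations over independent draws. The *radius* of a finite family $\mathcal F$ of such distributions is
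$$\operatorname{rad}(\mathcal F)=\min_{\pi\in\operatorname{conv}\mathcal F}\ \max_{\nu\in\mathcal F}\ d(\pi,\nu).$$
This is a linear program. We call a minimizer a *center*.

> **Algorithm 1: center of a level set**
>
> **Input:** the observed layers, a finite family $\mathcal X$ of distributions on $\mathcal Z$, a target $b$.
> 1. Find the largest set $\mathcal F=\{\nu\in\mathcal X:H(\nu)\ge s\}$, $s\in\mathbb R$, with $\operatorname{rad}(\mathcal F)\le b$.
> 2. Compute a center $\hat\pi$ of $\mathcal F$.
>
> **Output:** a labeling drawn from $\hat\pi$ (arbitrary if $\mathcal F$ is empty).

**Theorem 2.** *Let $\beta=2h(\rho)/(\rho\lambda)$ and fix $\delta>0$. The following hold uniformly over $z$ and over mechanisms.*

1. *With $\mathcal X=\mathcal Z$ and $b=(1+\delta)\beta$, we have $z\in\mathcal F$ with probability $1-O(n^{-2})$, and the risk is at most $(1+\delta+o(1))\beta$.*
2. *A polynomial-time algorithm has risk at most $\min\{d_0,\beta\}+\delta+o(1)$.*

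For $\beta\le d_0$, the second algorithm is Algorithm 1 applied to a family of polynomial size built from $Y$. The degree of the polynomial depends on $K$ and $\delta$.

### 3.2 Refinement by voting

When $\rho\to0$, $\beta$ is equivalent to $t_\rho^2/\lambda$. For fixed $\rho$ it is too large by a constant factor. The refinement exploits the fact that deleting nodes can suppress evidence against a candidate but cannot create it.

> **Algorithm 2: elimination by voting**
>
> **Input:** the observed layers, an integer $k\ge2$, a tolerance $\eta>0$.
> 1. Compute $\mathcal F$ by Algorithm 1 with $\mathcal X=\mathcal Z$ and $b=2\beta$. Relabel its members to agree as much as possible with one of them.
> 2. For each $(x^1,\dots,x^k)\in\mathcal F^k$, each layer $l$ and each label $a$:
>    - Let $V$ be the set where the $x^s$ do not all agree, and let $S=V\cap J_l$.
>    - Let $P_s=\bigotimes_{i\in S}\mathcal B\big(q+(p-q)\mathbf 1\{x^s_i=a\}\big)$. Let $B_s\subseteq\{0,1\}^S$ be the set where $s$ is the first index minimizing $P_s$.
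>    - Every node $j\in J_l\setminus V$ with $x^1_j=a$ votes against the index $s$ such that $A^{(l)}_{S,j}\in B_s$.
>    - Mark $x^s$ if $s$ receives more than $\frac nK(P_s(B_s)+\eta)$ votes.
>
> **Output:** a draw from a center of the unmarked members (arbitrary if there are none).

**Theorem 3.** *Suppose that $\rho$ has a positive limit and $\lambda\to\infty$. For every $\delta>0$ there are $k,\eta$ such that Algorithm 2 has risk at most $(1+\delta+o(1))t_\rho^2/\lambda$, uniformly over $z$ and over mechanisms.*

**Remark 3.** Pairwise comparisons only bound the diameter of the surviving set, which loses a factor two. Comparing $k$ candidates at once bounds its radius, through Lemma 4.

## 4 Lower bounds

### 4.1 Hiding the labels of a few nodes

In the first mechanism, each node decides whether to appear by looking at its own edges to a small set $V$.

**Theorem 4.** *If $I\log n\to0$ and $t_\rho^2/\lambda\to0$, then $\mathcal R^*\ge(1-o(1))t_\rho^2/\lambda$.*

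### 4.2 Erasing the communities

When $V$ contains a constant fraction of the nodes, we choose the recorded set jointly. It is drawn from a Gibbs measure, designed so that the observed edges touching $V$ look as if they all had the same probability.

**Theorem 5.** *Let $L=o(n)$ and fix $\kappa\in(0,1)$. Then $\liminf\mathcal R^*\ge\kappa d_0$ in each of the following cases.*

1. *$\rho\to0$ and $\kappa d_0\lambda\le2(1-\delta)\log(1/\rho)$ for some fixed $\delta>0$.*
2. *$\rho$ is fixed and $\lambda\le c_0$, where $c_0>0$ depends only on $\rho$ and $K$.*

**Remark 4.** Braun et al. (2021) need individually informative layers to analyze their final aggregation method, but not to analyze early fusion. The second case shows that without independence every method needs them.

## 5 Future work

Several questions are not settled here. For fixed $\rho$ and bounded $\lambda$, Theorems 2 and 5 place the threshold between two positive constants without identifying it. When the risk tends to zero, our estimators with the exact constant are not shown to run in polynomial time. Theorem 5 does not cover $L\gtrsim n$. General connectivity matrices and ratios $p/q$ bounded away from one also remain to be treated.

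---

# Supplementary Material

Appendix A derives Theorem 1 from Theorems 2–5, which are proved in Appendices B–E. Appendix F contains the lemmas.

## A Proof of Theorem 1

By passing to subsequences, we may assume that $\rho$ converges and that $t_\rho^2/\lambda\to\tau\in[0,\infty]$.

If $\rho\to0$, then $\beta\sim t_\rho^2/\lambda$, and the upper bound follows from Theorem 2 and random guessing. Otherwise it follows from Theorem 3.

If $\tau=0$, the lower bound is Theorem 4. If $\tau>0$, then $\rho\to0$, and Theorem 5 applies to every $\kappa$ with $\kappa d_0<\min\{d_0,\tau\}$. Only this case uses $L=o(n)$.

Finally let $\tau=0$, so that $\beta\to0$. Lemma 1 gives $r\ge Kd/4$ for any estimator. With probability $1-O(n^{-2})$, our estimators lie in a set of diameter at most $4\beta$ that contains $z$. On that event $r=(1+o(1))Kd/4$. ∎

## B Proof of Theorem 2

**Proposition 1.** *Under any mechanism, with probability $1-O(n^{-2})$, every distribution $\pi$ on $\mathcal Z$ satisfies*
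$$(1-o(1))\,d(\pi,\pi)\le H(z)-H(\pi)+(1+o(1))\beta+o(1)\,d(\pi,z).$$

*Proof.* Let $N=Lm\lambda/2$, so that $N\beta=Lnh(\rho)$, and let $k=\lfloor\sqrt{\rho L}\rfloor$. Fix deterministic masks that are regular in the sense of Lemma 3, with weight matrix $W$. Fix also $x^1,\dots,x^k\in\mathcal Z$ and put $\alpha=k^{-1}\sum_sM_{x^s}$. Entrywise,
$$2\alpha(1-\alpha)=k^{-2}\sum_{s,t}(M_{x^s}-M_{x^t})^{\odot2}.$$
Whatever the value of $M_z(i,j)$, we have $\mathbb E\exp\{(\alpha_{ij}-M_z(i,j))\zeta(A_{ij}^{(l)})\}=e^{\psi(\alpha_{ij})}$, with $\psi$ as in Lemma 2. Hence
$$\mathbb E\exp\{N\langle Y,\alpha-M_z\rangle\}\le\exp\{-(1-o(1))N\langle W,2\alpha(1-\alpha)\rangle\}.$$

There are at most $e^{(1+o(1))N\beta}$ regular masks and $K^{kn}=e^{o(N\beta)}$ tuples. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ all of them satisfy
$$\langle Y,\alpha-M_z\rangle+(1-o(1))\langle W,2\alpha(1-\alpha)\rangle\le(1+o(1))\beta .$$
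This event depends only on the complete graph, so it covers the actual masks however they were chosen. Apply (F.1) and average over independent $x^1,\dots,x^k\sim\pi$. ∎

We also need the bound
$$\operatorname{rad}(\mathcal F)\le\max_{\pi\in\operatorname{conv}\mathcal F}d(\pi,\pi).\tag{B.1}$$
Indeed, at a maximizer $\pi$ the derivative towards any $\nu\in\mathcal F$ is $2d(\pi,\nu)-2d(\pi,\pi)$, and it must be nonpositive.

**Step 1 (first statement).** Let $\mathcal F_z=\{x:H(x)\ge H(z)\}$. For $x\in\mathcal F_z$, apply Proposition 1 to the uniform law on $\{x,z\}$. This gives $d(x,z)\le3\beta$. A second application gives $d(\pi,\pi)\le(1+o(1))\beta$ for every $\pi$ on $\mathcal F_z$.

By (B.1), the selected level set contains $\mathcal F_z$, and therefore $d(\hat\pi,z)\le b$. The failure probability is negligible because $\beta\ge c/n$.

**Step 2 (a small family).** For the second statement, guess at random if $\beta>d_0$. Assume then that $\beta\le d_0\le1/2$.

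Alon and Naor (2006) give a deterministic polynomial-time algorithm which, for any real matrix $X$, finds $u,v\in\{\pm1\}^n$ with $u^TXv\ge c\max_{u',v'}u'^TXv'$. Here $c>0$ is absolute. Fix $\gamma>0$ and start from $B=0$. As long as this algorithm finds $u,v$ with $\langle Y-B,uv^T\rangle\ge\gamma$, add $\gamma uv^T$ to $B$. Stop in any case after $T=\lceil42/\gamma^2\rceil$ additions.

Each addition increases $\Psi(B)=2\langle Y,B\rangle-|B|^2$ by at least $\gamma^2$. We claim that, with probability $1-O(n^{-2})$, all the $e^{O(n)}$ possible matrices $B$ satisfy $\Psi(B)\le41$.

Let $\tilde B$ be the symmetric part of $B$. By Lemma 2, $\log\mathbb Ee^{s\zeta}\le I(5s^2+1)$ for bounded $s$ under either edge law. Take $s=\tilde B_{ij}/10$. The union bound of Proposition 1 gives
$$\tfrac1{10}\langle Y,B\rangle\le\langle W,\tfrac1{20}\tilde B^{\odot2}+\mathbf 1\mathbf 1^T\rangle+2\beta .$$
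The matrix paired with $W$ has bounded rank and bounded entries. By Lemma 3, replacing $W$ with $\mathbf 1\mathbf 1^T$ costs $o(1)$, and the claim follows.

The procedure thus stops before the cap, which implies
$$|\langle Y-B,M_x\rangle|\le CK\gamma\quad\text{for all }x\in\mathcal Z.\tag{B.2}$$

The sign vectors divide $[n]$ into at most $4^T$ cells. Let $\mathcal X$ consist of the uniform laws on the orbits of $\mathcal Z$ under permutations preserving each cell. An orbit is specified by the number of nodes of each label in each cell. So $|\mathcal X|$ is polynomial, and $\mathbb E_\nu M_x$ can be computed from these counts for every $\nu\in\mathcal X$.

**Conclusion.** Run Algorithm 1 on $\mathcal X$ with $b=\beta+\delta$. Let $\nu_z$ be the uniform law on the orbit of $z$. The quantity $\langle B,M_x\rangle$ is constant on orbits, so (B.2) gives $H(\nu_z)\ge H(z)-CK\gamma$.

By Proposition 1 and (B.1), the level set $\{H\ge H(\nu_z)\}$ has radius at most $\beta+CK\gamma+o(1)$. This is below $b$ for small $\gamma$, so $\nu_z\in\mathcal F$. Since $\hat\pi$ is invariant under the same permutations, $d(\hat\pi,z)=d(\hat\pi,\nu_z)\le b$. ∎

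## C Proof of Theorem 3

Work on the event that the masks are regular and $z\in\mathcal F$. The set $\mathcal F$ has diameter at most $4\beta=O(1/\lambda)$. By Lemma 1, after relabeling, any two members differ on $O(n/\lambda)$ nodes. We rename the true labels so that $z$ is one of these members. Every set $V$ in Algorithm 2 has size $O(n/\lambda)$, which is both $O(1/I)$ and $o(n)$.

**Step 1 (the truth is not marked).** Fix $l,a,s$, a true community, a set $S$ of size $O(n/\lambda)$ and the restrictions of $x^1,\dots,x^k$ to $S$. There are $e^{o(n)}$ such choices, and they determine $P_s$ and $B_s$.

If $x^s=z$, the number of votes against $s$ is at most
$$\#\{j\in\mathcal C_a\setminus S: A^{(l)}_{S,j}\in B_s\},$$
computed in the complete layer. This is binomial, with at most $n/K$ trials and success probability $P_s(B_s)$. It exceeds the marking threshold with probability at most $e^{-2\eta^2n/K}$. A union bound shows that $z$ is unmarked with probability at least $1-e^{-cn}$.

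**Step 2 (unmarked tuples are concentrated).** Take any $k$ unmarked members. For each $l$ and $a$, the number of voters is $(\rho-o(1))n/K$. Summing the $k$ thresholds gives
$$\sum_y\min_sP_s(y)=\sum_sP_s(B_s)\ge\rho-k\eta-o(1).$$
Let $\alpha_{ia}$ be the fraction of indices $s$ with $x_i^s=a$, and let $\rho'=\rho-(k+1)\eta$. Lemma 5 yields
$$4I\sum_{i\in J_l}\alpha_{ia}(1-\alpha_{ia})\le t_{\rho'}^2 .$$
Sum over $a$ and average over $l$. Every node lies in $(1+o(1))\rho L$ layers, so
$$\frac1{k^2}\sum_{s,t}r(x^s,x^t)\le\frac1n\sum_{i,a}\alpha_{ia}(1-\alpha_{ia})\le(1+o(1))\frac{Kt_{\rho'}^2}{4\lambda}.$$

**Conclusion.** Draw the tuple independently from any law $\pi$ on the unmarked members. Since $d\le4r/K$, we get $(1-1/k)\,d(\pi,\pi)\le(1+o(1))t_{\rho'}^2/\lambda$. Apply (B.1), choosing first $k$ large and then $\eta$ small. ∎

## D Proof of Theorem 4

We may assume that $\rho$ converges. Fix $\delta\in(0,1)$ and $z\in\mathcal Z$. Choose sets $V_a\subset\mathcal C_a$ of size $\lfloor(1-\delta)t_\rho^2/(2\rho I)\rfloor=o(n)$, and let $V$ be their union. Define $z'$ by moving each $V_a$ to community $a+1$ modulo $K$. Then $z'\in\mathcal Z$, and Lemma 1 gives
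$$d(z,z')=(2-2\delta+o(1))\,t_\rho^2/\lambda .$$
Only the edges between $V$ and its complement have different laws under $z$ and $z'$.

**Step 1 (overlap of two column laws).** In each layer, draw the mask on $V$ independently of the graph, and let $S$ be the recorded part of $V$. For $j\notin V$, let $P_j$ and $P_j'$ be the laws of the column $A_{S,j}$ under $z$ and $z'$. If $z_j=a$, they differ in $v=|S\cap(V_a\cup V_{a-1})|$ coordinates.

Since $t_\rho^2/I\gg\log n$, Chernoff's bound shows that, with probability $1-o(1)$, we have $vI\le(1-\delta/2)t_\rho^2$ for all layers and labels. Call this event $\mathcal T$. We claim that on $\mathcal T$,
$$a_j:=\sum_y\min\{P_j(y),P'_j(y)\}\ge\rho .$$
If $\rho$ has a positive limit, Lemma 5 gives $a_j=2\Phi(-\sqrt{vI})+o(1)$, which suffices.

If $\rho\to0$, let $Q$ be the law proportional to $\sqrt{P_jP_j'}$ and let $X=\log(P_j/P'_j)$. By Lemma 2, $X$ has mean $o(vI)$ and variance $O(vI)$ under $Q$. Jensen's inequality gives
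$$a_j=e^{v\psi(1/2)}\,\mathbb E_Qe^{-|X|/2}\ge\exp\{-(\tfrac12+o(1))vI-C\sqrt{vI}\}\ge\rho .$$

**Step 2 (the mechanisms).** Outside $\mathcal T$, complete the masks independently of the graph. On $\mathcal T$ and under $z$, record a node $j\notin V$ whose column equals $y$ with probability
$$\frac{\rho}{a_j}\cdot\frac{\min\{P_j(y),P_j'(y)\}}{P_j(y)}\le1 .$$
Under $z'$, use $P_j'$ in the denominator.

Given the sets $S$, the columns are independent and each node is recorded with probability exactly $\rho$. Both rules are therefore mechanisms. Under both, the probability of recording $j$ with column $y$ is $\rho\min\{P_j(y),P'_j(y)\}/a_j$. The other observed edges are independent of these choices and have the same law under $z$ and $z'$.

**Conclusion.** The two laws of the data coincide on $\mathcal T$. By the triangle inequality, the two risks of any estimator sum to at least $\mathbb P(\mathcal T)\,d(z,z')$. Let $\delta\downarrow0$. ∎

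## E Proof of Theorem 5

Write $\kappa=1-(1-\epsilon)^2$ and $\bar p=(p+(K-1)q)/K$. Fix a set $V$ of size $K\lfloor\epsilon n/K\rfloor$ and a balanced labeling of its complement. Give $V$ a uniformly random balanced labeling. Until the conclusion we condition on $z$ and consider one layer. Layers are treated independently.

**Step 1 (the mechanism).** The communities and $V$ divide the nodes into $2K$ classes $c$, of sizes $n_c$. Draw binomial counts $m_c\sim\operatorname{Bin}(n_c,\rho)$, independently of each other and of the graph. With probability $1-o(1)$, the counts of all layers are *typical*, meaning that $\rho_c:=m_c/n_c=(1+o(1))\rho$. For atypical counts, choose a uniform set with these counts.

For typical counts, let $\mathbb E_J$ denote the uniform average over sets $J$ with these counts. Put
$$v_i^J=\frac{\mathbf 1\{i\in J\}-\rho_c}{1-\rho_c}\quad(i\in c),\qquad v_e^J=v_i^Jv_j^J\quad(e=\{i,j\}).$$
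Let $p_e\in\{p,q\}$ be the probability of the edge $e$, and define
$$\xi_e=\mathbf 1\{e\cap V\ne\emptyset\}\frac{(\bar p-p_e)(A_e-p_e)}{p_e(1-p_e)},\qquad f_J=\prod_e(1+v_e^J\xi_e),\qquad f=\mathbb E_Jf_J .$$
The $\xi_e$ are independent, centered and uniformly $o(1)$. Their variances $\sigma_e^2\le5I$ depend only on the classes of the endpoints.

Given the graph, we record $J$ with probability proportional to $f_J$. By symmetry within classes, $J$ is marginally uniform given the counts. So the masks are exactly i.i.d. $\mathcal B(\rho)$.

We compare this with a *planted* law, in which $J$ is uniform and the graph has density $f_J$ with respect to its true law. Since $v^J=1$ on $J$, every observed edge touching $V$ then has probability $\bar p$. The Kullback–Leibler divergence of the actual law of $(J,A)$ from the planted law is
$$D=-\mathbb E\log f .$$
Steps 2–4 prove that $D\le C$.

**Step 2 (truncation).** In the second case of the theorem, let $\mathcal E_J$ be the sure event. In the first case, let $\Lambda=\log(1/\rho)$, so that $\lambda\le C\Lambda$, and proceed as follows.

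For any node $i$, the sum of $\sigma_{ij}^2$ over $j\in J\cap V$ is $(2+o(1))d_0\lambda\epsilon$. For $i\in V$, the sum over $j\in J\setminus V$ is $(2+o(1))d_0\lambda(1-\epsilon)$.

Share the weight $\sigma_e^2$ of each pair in $J$ between its endpoints. A pair inside $V$ is split equally. A pair leaving $V$ gives the fraction $\epsilon/2$ to its endpoint in $V$. Every node then receives $(1+o(1))\kappa d_0\lambda$. Therefore, for all $S\subseteq J$,
$$\tfrac12\sum_{e\subset S}\sigma_e^2\le(1-\delta+o(1))|S|\Lambda .\tag{E.1}$$

Let $f^S=\prod_{e\subset S}(1+\xi_e)$. For a small constant $\eta$ chosen below, define
$$\mathcal E_J=\{\log f^S\le(1-\delta/2)|S|\Lambda\ \text{ for all }S\subseteq J\text{ with }|S|\ge\eta m\}.$$
Under the planted law, $\log f^S$ is a sum of independent bounded terms. Its mean is equivalent to the left side of (E.1), and its variance is $O(m\Lambda)$. There are $e^{O(m)}$ subsets and $\Lambda\to\infty$, so Bernstein's inequality gives
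$$\mathbb E[f_J\mathbf 1_{\mathcal E_J^c}]\le e^{-cm\Lambda}.\tag{E.2}$$

**Step 3 (second moment).** For independent uniform $J,J'$, let $y_i=v_i^Jv_i^{J'}$ and $R=\sum_iy_i$. Note that $\sum_i|y_i|\le Cm$. We show that for a small constant $c_1\in(0,1]$,
$$U:=\mathbb E_{J,J'}\big[f_Jf_{J'}\mathbf 1_{\mathcal E_J\cap\mathcal E_{J'}}e^{c_1IR^2}\big]\quad\text{satisfies}\quad\mathbb EU\le C.\tag{E.3}$$

The overlaps $s_c=|J\cap J'\cap c|$ are independent hypergeometric variables. With $u_c=s_c-\mathbb Es_c$, we have $\sum_{i\in c}y_i=u_c/(1-\rho_c)^2$. Hence
$$\mathbb E[f_Jf_{J'}]\,e^{c_1IR^2}=e^{c_1IR^2}\prod_{i<j}(1+\sigma_{ij}^2y_iy_j)\le\exp\Big(C_1I\sum_cu_c^2\Big),\tag{E.4}$$
where $C_1$ depends only on $K$ and $\limsup\rho$.

The Hoeffding and Bennett bounds hold for sampling without replacement (Hoeffding, 1963, Theorem 4). Since $m_c\le m$ and $\mathbb Es_c\le2\rho m$, they give
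$$\mathbb P(|u_c|\ge u)\le2\exp\Big(-\max\Big\{\frac{2u^2}m,\ \frac u2\log\Big(1+\frac u{2\rho m}\Big)\Big\}\Big).\tag{E.5}$$
In the second case, (E.3) follows by taking $c_0=1/C_1$. In the first case we split according to the size of $S=J\cap J'$.

*Small overlaps.* If $|S|<\eta m$, then $|u_c|\le\eta m$ for all $c$. For $u\le\eta m$, concavity of the logarithm bounds (E.5) by $2\exp\{-u^2\Lambda/(4\eta m)\}$. Choose $\eta$ so that $C_1\lambda\le\Lambda/(8\eta)$. By (E.4), these overlaps contribute $O(1)$.

*Large overlaps.* Suppose $|S|=s\ge\eta m$. We have $\sum_{i\notin S}|y_i|\le C\rho m$, so
$$\mathbb E\Big[f_{J'}\frac{f_J}{f^S}\Big]=\prod_{\{i,j\}\not\subset S}(1+\sigma_{ij}^2y_iy_j)\le e^{C\rho m\Lambda}.$$
On $\mathcal E_J$ we have $f^S\le e^{(1-\delta/2)s\Lambda}$. Also $\mathbb P(|S|=s)\le2^{|J|}(2\rho)^s\le e^{Cm-s\Lambda}$. These overlaps thus contribute at most
$$\sum_{\eta m\le s\le2m}\exp\{Cm-\delta s\Lambda/2+C(\rho+c_1)m\Lambda\}.$$
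This is $o(1)$ when $c_1$ is small, which proves (E.3).

**Step 4 (bounded divergence).** Let $\mathsf G$ denote averaging over independent sets $J,J'$ drawn from the mechanism, given the graph. Let $f_{-e}$ be $f$ with the factor of $e$ omitted. Then $f=f_{-e}(1+b_e\xi_e)$, where $b_e$ is bounded and independent of $\xi_e$.

Averaging over $\xi_e$ alone gives $b_e=\mathbb E_e[(1+b_e\xi_e)\mathsf G(v_e^J)]$. Therefore $\mathbb Eb_e^2\le2\,\mathbb E[\mathsf G(v_e^J)^2]$. The Efron–Stein inequality now yields
$$\operatorname{Var}(\log f)\le\sum_e\mathbb E\log^2(1+b_e\xi_e)\le CI\,\mathbb E\sum_e\mathsf G(v_e^J)^2\le CI\,\mathbb E\,\mathsf G(R^2).$$

Let $U'=e^{c_1Im^2}\mathbb E_J[f_J\mathbf 1_{\mathcal E_J^c}]$. By (E.2), $\mathbb EU'\le1$ after decreasing $c_1$. In the second case $U'=0$. Jensen's inequality gives
$$c_1I\,\mathsf G(R^2\mathbf 1_{\mathcal E_J\cap\mathcal E_{J'}})\le\log(1+U/f^2)\le2\log(f+\sqrt U)-2\log f,$$
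$$c_1Im^2\,\mathsf G(\mathbf 1_{\mathcal E_J^c})\le\log(f+U')-\log f .$$
Take expectations, using $\mathbb Ef=1$, $|R|\le Cm$ and (E.3). We obtain $\operatorname{Var}(\log f)\le C(1+D)$.

On the other hand, $\mathbb E_J[f_J\mathbf 1_{\mathcal E_J}]$ has mean at least $1/2$ and a bounded second moment. The Paley–Zygmund inequality gives $\mathbb P(f\ge1/4)\ge c$. By Chebyshev's inequality, $D\le\log4+C\sqrt{1+D}$. Hence $D\le C$.

**Conclusion.** Let $\mathbb P$ be the joint law of $z$ and the data. Let $\mathbb Q$ be the law with the same prior, independent Bernoulli masks, and probability $\bar p$ on all edges touching $V$. The labels and counts have the same law under both. Conditionally on the event $\mathcal T$ that all counts are typical, the divergence of $\mathbb P$ from $\mathbb Q$ is at most $CL=o(n)$.

Under $\mathbb Q$, the labels of $V$ are independent of the data. Fix an estimator $\hat z$ and $\gamma>0$. Let $\mathcal A$ be the event that, for some $a,b$,
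$$\Big|\#\{i\in V:\hat z_i=a,\ z_i=b\}-\tfrac1K\#\{i\in V:\hat z_i=a\}\Big|>\gamma n .$$
Hoeffding's inequality gives $\mathbb Q(\mathcal A\mid\mathcal T)\le e^{-cn}$. By data processing, $\mathbb P(\mathcal A\mid\mathcal T)\le(CL+\log2)/(cn)\to0$.

Let $n_{ab}=\#\{i\notin V:\hat z_i=a,z_i=b\}$, $n_a'=\sum_bn_{ab}$ and $n'=n-|V|$. Outside $\mathcal A$, the full confusion matrix has entries within $\gamma n$ of $n/K^2+n_{ab}-n'_a/K$. The columns of $(n_{ab})$ sum to $n'/K$, so
$$\sum_{a,b}\Big(n_{ab}-\frac{n_a'}K\Big)^2=\sum_{a,b}n_{ab}^2-\frac1K\sum_an_a'^2\le\frac{n'^2}K-\frac{n'^2}{K^2}.$$
Consequently
$$d(\hat z,z)\ge d_0\big(1-(n'/n)^2\big)-C\gamma=\kappa d_0-C\gamma-o(1).$$
The minimax risk dominates the average risk, and $\gamma$ is arbitrary. ∎

## F Auxiliary Lemmas

**Lemma 1.** *On $\mathcal Z$ we have $2r/K\le d\le4r/K$ and $d=4r/K-O(r^2)$.*

*Proof.* The confusion matrix equals $(n/K)X$ with $X$ doubly stochastic, and $d=2/K-2\|X\|_F^2/K^2$. Let $P$ be a permutation matrix maximizing $\operatorname{tr}(X^TP)$. The maximum is $K(1-r)$. Birkhoff's theorem gives $\|X\|_F^2\le K(1-r)$. Moreover $\|X\|_F^2=K-2Kr+\|X-P\|_F^2$, with $\|X-P\|_F\le2Kr$. ∎

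**Lemma 2.** *Let $\psi(s)=\log\mathbb E_{\mathcal B(q)}e^{s\zeta}$. Then $|\zeta|=o(1)$ and, uniformly for bounded $s$,*
$$\psi''(s)=(4+o(1))I,\qquad\psi'(s)=(4s-2+o(1))I,\qquad\psi(s)=(2+o(1))I\,s(s-1).$$
*Under $\mathcal B(p)$, the cumulant generating function of $\zeta$ is $\psi(s+1)$.*

*Proof.* The number $\psi''(s)$ is the variance of $\zeta$ under a Bernoulli law with parameter $(1+o(1))q$, and $\zeta(1)-\zeta(0)\sim(p-q)/(q(1-q))$. The other two estimates follow from $\psi(0)=\psi(1)=0$. The last statement holds because $e^\zeta$ is the likelihood ratio. ∎

**Lemma 3.** *Let $W_{ij}=(\rho^2L)^{-1}\sum_lw_i^{(l)}w_j^{(l)}$ for $i\ne j$, and $W_{ii}=0$. With probability $1-O(n^{-2})$ the masks are* regular: *uniformly in $l,a,i$,*
$$|J_l\cap\mathcal C_a|=(1+o(1))\frac mK,\qquad\sum_lw_i^{(l)}=(1+o(1))\rho L,\qquad\|W-\mathbf 1\mathbf 1^T\|=o(n).$$
*Regular masks satisfy, uniformly in $x,y\in\mathcal Z$,*
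$$\langle W,(M_x-M_y)^{\odot2}\rangle=d(x,y)+o(1)\big(d(x,z)+d(y,z)\big).\tag{F.1}$$

*Proof.**Regularity.* The first two estimates are Chernoff bounds. For the third we use the matrix Bernstein inequality (Tropp, 2012): independent centered symmetric matrices with $\|X_l\|\le b$ and $\|\sum_l\mathbb EX_l^2\|\le\sigma^2$ satisfy
$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2\sigma^2+2bu/3}\Big).$$
Apply it to the centered versions of $w^{(l)}w^{(l)T}\mathbf 1\{|J_l|\le2m\}$, with $b=O(m)$ and $\sigma^2=O(\rho Lm^2)$. The deviation is $O(m\sqrt{\rho L\log n})=o(\rho^2Ln)$. The truncation and the diagonal have negligible effect.

*The identity (F.1).* Let $W_0=W-\mathbf 1\mathbf 1^T$. The first two estimates give $\|W_0\mathbf 1_{\mathcal C_a}\|_\infty=o(n)$. Suppose a labeling $x'$ with at most $K^2$ labels differs from $z$ on $s$ nodes. Its class indicators are $\mathbf 1_{\mathcal C_a}+\Delta_a$, where $\mathcal C_a=\emptyset$ for new labels and $\Delta_a\in\{0,\pm1\}^n$ has at most $s$ nonzero entries. Thus
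$$\langle W_0,M_{x'}-M_z\rangle=n^{-2}\sum_a\big(2\Delta_a^TW_0\mathbf 1_{\mathcal C_a}+\Delta_a^TW_0\Delta_a\big)=o(s/n).$$
Align $x$ and $y$ with $z$. Apply the last estimate to $x$, to $y$ and to the joint labeling $(x,y)$, identifying $(a,a)$ with $a$. Since $(M_x-M_y)^{\odot2}=M_x+M_y-2M_{(x,y)}$, Lemma 1 gives (F.1). ∎

**Lemma 4.** *Let $\phi$ be the standard Gaussian density in any dimension, and let $R$ be the radius of the smallest ball containing $\mu_1,\dots,\mu_k$. Then*
$$\int\min_s\phi(y-\mu_s)\,dy\le2\Phi(-R),$$
*with equality when $k=2$.*

*Proof.* Center the ball at the origin and discard the points in its interior, which can only increase the integral. The remaining points have norm $R$, and their convex hull contains the origin. Hence $g(y)=\max_s\mu_s^Ty$ is nonnegative. The integral equals $e^{-R^2/2}\,\mathbb Ee^{-g(G)}$ for a standard Gaussian vector $G$.

Write $G=G_1+\dots+G_T$ with i.i.d. Gaussian increments. Let $s_j$ attain the maximum defining $g(G_1+\dots+G_{j-1})$. The $j$-th step increases $g$ by at least $X_j=\mu_{s_j}^TG_j$, and the $X_j$ are i.i.d. $N(0,R^2/T)$. Since $g\ge0$,
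$$g(G)\ge\max_{0\le j\le T}\sum_{i>j}X_i .$$
By Donsker's theorem and the reflection principle, the right side converges in law to $R|X|$ as $T\to\infty$, where $X\sim N(0,1)$. Finally, $e^{-R^2/2}\,\mathbb Ee^{-R|X|}=2\Phi(-R)$. For two points, $g(G)$ has exactly the law of $R|X|$. ∎

**Lemma 5.** *Fix $k$ and suppose that $I|S|=O(1)$. For $b^1,\dots,b^k\in\{0,1\}^S$, let $P_s=\bigotimes_{i\in S}\mathcal B(q+(p-q)b_i^s)$ and $\alpha=k^{-1}\sum_sb^s$. Then, uniformly,*
$$\sum_y\min_sP_s(y)\le2\Phi(-\sigma)+o(1),\qquad\sigma^2=4I\sum_{i\in S}\alpha_i(1-\alpha_i).$$
*For $k=2$, equality holds up to $o(1)$.*

*Proof.* Along a subsequence, the Gram matrix $(4I\,b^s\cdot b^t)_{s,t}$ converges to that of some vectors $\mu_s$. Under $Q=\mathcal B(q)^{\otimes S}$, we have $\log(P_s/Q)=\sum_ib_i^s\zeta(y_i)$. By Lemma 2 and the Lindeberg theorem, these variables converge jointly to $\mu_s^TG-\|\mu_s\|^2/2$.

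The likelihood ratios have bounded second moments. Therefore $\mathbb E_Q\min_s(P_s/Q)\to\int\min_s\phi(y-\mu_s)\,dy$. The limit of $\sigma^2$ is the mean squared distance of the $\mu_s$ to their average. This is at most $R^2$, with equality for $k=2$. Lemma 4 completes the proof. ∎
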